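\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\bf Phaseless compressive sensing with a support estimate:\\
the exact threshold under the strong lower RIP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}: Zhou and Yu proved that weighted $\ell_1$ minimization stably recovers a real signal from phaseless measurements under a two-sided strong restricted isometry property (SRIP) of order $tk$. We replace the upper SRIP bound by a bound on the column norms and determine exactly which $t$ guarantee stable recovery for large $k$. The threshold is explicit for every weight, every size and accuracy of the support estimate, and every lower bound $\theta_-<0.0713\ldots$, the supremum of the attainable values. Without weights the condition is $t>\lambda(\theta_-)/\theta_-$, where $\lambda$ is defined by truncated Gaussian moments. We also find the optimal noise constant. In the two-sided setting, the same method strictly weakens the condition of Zhou and Yu for large $k$. In particular, it gives an unweighted condition of order $3k$ that Gaussian matrices satisfy, whereas no matrix satisfies the earlier condition at order $4k$.

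\medskip\noindent
{\bf Keywords}: Phaseless compressive sensing; Partial support information; Strong restricted isometry property; Sharp recovery condition.

\section{Introduction}

In phaseless compressive sensing, a sparse or compressible signal $x\in\R^N$ has to be reconstructed, up to its sign, from $y=|Ax|+e$. Here $A=(a_1,\dots,a_m)^T\in\R^{m\times N}$, the absolute value acts entrywise, and $e$ is noise. Voroninski and Xu \cite{vx} introduced the strong restricted isometry property (SRIP) and showed that it implies exact recovery by $\ell_1$ minimization. Gao, Wang and Xu \cite{gwx} proved stability.

Suppose that an estimate $\tilde T$ of the support is available. As in \cite{fmsy,zy}, let $T_0$ be the support of a best $k$-term approximation of $x$, and write $|\tilde T|=\rho k$ and $|\tilde T\cap T_0|=\alpha\rho k$. Zhou and Yu \cite{zy} gave an SRIP condition for stable recovery by
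\begin{align}\label{min}
\min_{z\in\R^N}\sum_{j=1}^N\w_j|z_j|\quad\text{subject to }\norm{|Az|-y}_2\le\varepsilon,
\qquad
\w_j=\begin{cases}\omega\in[0,1],&j\in\tilde T,\\ 1,&j\notin\tilde T.\end{cases}
\end{align}
Variants of the SRIP for partially sparse and weighted sparse signals appear in \cite{zmh,huo}. Xia and Xu \cite{xx} treat real and complex signals without weights, under a phaseless bi-Lipschitz condition that also has two sides.

The proofs in \cite{vx,gwx,zy} select half of the rows, on which the signs of $Ax$ and $\pm Az$ agree, and apply a theorem on linear measurements to that half. They allow the selected rows to carry the whole norm of every column. We show that, apart from boundedly many columns, half of the rows can carry at most a fraction $\lambda+o(1)$ of the squared norm, for an explicit $\lambda\in[1/2,1)$. For large $k$ this has two consequences.
\begin{itemize}
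\item If only the lower SRIP bound and a bound on the column norms are assumed, we obtain the necessary and sufficient condition on the order for stable recovery by (\ref{min}), and the best noise constant. This holds at each fixed value of the parameters.
\item If both SRIP bounds are assumed, we obtain a condition strictly weaker than that of \cite[Theorem 1]{zy}. For $\omega=1$ it also improves those of \cite{vx,gwx}.
\end{itemize}

Section 2 contains the recovery conditions and their proof. Section 3 constructs the matrices that show sharpness, and Section 4 concludes.

We write $[m]=\{1,\dots,m\}$, $\norm{z}_{1,\w}=\sum_j\w_j|z_j|$, $b_+=\max\{b,0\}$ and $\dist(x,z)=\min\{\norm{x-z}_2,\norm{x+z}_2\}$. The coordinate vectors are $\be_j$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere, and $A_I$ consists of the rows of $A$ indexed by $I$. We put
\[
\sigma(x)=\norm{x_{T_0^c}}_{1,\w}=\omega\norm{x_{T_0^c}}_1+(1-\omega)\norm{x_{\tilde T^c\cap T_0^c}}_1,
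\]
\[
\gamma_*^2=1-(1-\omega^2)\alpha\rho,\qquad d_*=1+(1-\omega)(1-\alpha)\rho .
\]
The parameters $\omega,\alpha,\rho$ are fixed. We assume $\gamma_*>0$, which excludes only the case $\omega=0$, $\alpha\rho=1$.

\section{SRIP}

For linear measurements, Cai and Zhang \cite{cz} proved that the restricted isometry (RIP) condition $\delta_{tk}<\sqrt{(t-1)/t}$ suffices for $\ell_1$ recovery and is sharp for $t\ge4/3$. Weighted versions are given in \cite{cl,gcn}. The phaseless problem calls for the following stronger property.

\begin{definition}[\cite{vx,gwx}]
A matrix $A\in\R^{m\times N}$ has the strong lower RIP of order $s\le N$ with bound $\theta_->0$ if
\[
\norm{A_Iv}_2^2\ge\theta_-\norm{v}_2^2
\]
for all $s$-sparse $v$ and all $I\subseteq[m]$ with $|I|\ge m/2$. It has the SRIP of order $s$ with bounds $\theta_-,\theta_+$ if, in addition, $\norm{Av}_2^2\le\theta_+\norm{v}_2^2$ for all $s$-sparse $v$.
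\end{definition}

The condition of \cite[Theorem 1]{zy} is the SRIP of order $tk$ with $\theta_\pm\in(0,2)$ and
\begin{align}\label{old}
t\ge d+\gamma^2\max_{\theta\in\{\theta_-,\theta_+\}}\frac{(1-\theta)^2}{2\theta-\theta^2}.
\end{align}
Here $\gamma=\omega+(1-\omega)\sqrt{1+\rho-2\alpha\rho}$, while $d=1$ if $\omega=1$ and $d=\max\{1,1+\rho-2\alpha\rho\}$ otherwise.

We fix the scale of $A$ through its columns instead. Let $\mathcal A(s,\theta_-)$ be the class of real matrices, of any size, whose columns have norm at most $1$ and which have the strong lower RIP of order $s$ with bound $\theta_-$.

Let $G$ be standard normal. For $p\in[0,1]$ define $q_p\in[0,\infty]$ by $\Prob(|G|\le q_p)=p$, and put
\[
L(p)=\E\big[G^2\mathbf 1_{\{|G|\le q_p\}}\big],\qquad
\psi(\chi)=\min_{0\le p\le1}\big\{\chi L(p)+(1-\chi)L(1-p)\big\},\quad \chi\in[0,1].
\]
The function $L$ is continuous and convex, with $L(0)=0$, $L(1)=1$ and $L'(p)=q_p^2$. The function $\psi$ is continuous and concave, with $\psi(1)=0$ and
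\[
\psi(1/2)=L(1/2)=:\theta_0=0.07132\ldots
\]
For $\chi\ne1/2$ the point $p=1/2$ is not stationary, so $\psi(\chi)<\theta_0$. Hence $\psi$ decreases strictly on $[1/2,1]$. For $\theta\in(0,\theta_0]$ we define
\begin{align}\label{lambda}
\lambda(\theta)\in[1/2,1)\quad\text{by}\quad\psi(\lambda(\theta))=\theta .
\end{align}
The next lemma is the source of the improvement.

\begin{lemma}\label{balance}
For every $\eta>0$ there is an integer $n$ with the following property. Let $A\in\mathcal A(n,\theta_-)$, let $I$ be a set of $\lceil m/2\rceil$ rows, and let $J$ be a set of $n$ columns. Then
\[
\theta_-\le\psi(\chi)+\eta,\qquad\text{where}\quad
\chi=\frac{\sum_{j\in J}\norm{A_I\be_j}_2^2}{\sum_{j\in J}\norm{A\be_j}_2^2}.
\]
\end{lemma}

\noindent{\bf Proof.}
Let $B$ be the $m\times n$ submatrix with columns in $J$. It is injective, so $m\ge n$, and $\operatorname{tr}B^TB\le n$. Let $\mathcal E$ be spanned by the eigenvectors of $B^TB$ with eigenvalue at most $\sqrt n$, and let $b_i$ be the projection of the $i$th row of $B$ onto $\mathcal E$. Then
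\[
\dim\mathcal E\ge n-\sqrt n,\qquad\sum_{i,i'}\ip{b_i}{b_{i'}}^2\le n^{3/2}.
\]
Fix $\delta\in(0,1)$ and let $p$ attain the minimum in $\psi(\chi)$. Set $p_i=p+\delta(1-p)$ for $i\in I$ and $p_i=1-p+\delta p$ for $i\notin I$. For a standard Gaussian vector $g$ in $\mathcal E$, let
\[
K=\big\{i:\ \norm{b_i}_2^2\le\delta n/m\ \text{ or }\ |\ip{b_i}{g}|\le q_{p_i}\norm{b_i}_2\big\}.
\]
Then $\E|K|\ge(1+\delta)m/2-1$. If two jointly Gaussian standard variables have correlation $\varrho$, then even functions of them with values in $[0,1]$ have covariance at most $\varrho^2$, because their Hermite expansions contain no linear term. Therefore
\[
\operatorname{Var}|K|\le\Big(\frac m{\delta n}\Big)^2\sum_{i,i'}\ip{b_i}{b_{i'}}^2\le\frac{m^2}{\delta^2\sqrt n}.
\]
By Chebyshev's inequality, $\Prob(|K|<m/2)\to0$ as $n\to\infty$, at a rate depending only on $\delta$. On the event $|K|\ge m/2$ we apply the strong lower RIP to $g$ and the rows in $K$. Since $\E\norm{g}_2^4=O(n^2)$, taking expectations gives
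\[
\theta_-(n-o(n))\le\E\sum_{i\in K}\ip{b_i}{g}^2
\le\delta n+\sum_iL(p_i)\norm{b_i}_2^2
\le n\big(\delta+\psi(\chi)+\varpi(\delta)\big),
\]
where $\varpi$ is the modulus of continuity of $L$. As $\theta_-\le1$, it remains to take $\delta$ small and then $n$ large. \hfill$\square$

\medskip\noindent
{\bf Remark 1}\,\, If $\theta_->\theta_0$, then $\mathcal A(s,\theta_-)$ is empty for large $s$. Applying this to $A/\sqrt{\theta_+}$ shows that every SRIP matrix of order $s$ has
\[
\theta_+/\theta_-\ge1/\theta_0-o(1),\qquad 1/\theta_0\approx14.02,
\]
as $s\to\infty$. Gaussian matrices with sufficiently many rows approach this value, by the law of large numbers. So the restriction $\theta_-\le\theta_0$ below loses nothing. An analogous universal bound for the bi-Lipschitz condition number of phase retrieval is proved in \cite{xxx}.

\medskip
The support estimate enters through one more function. Let $\phi(\xi)=1-(1-\xi)_+^2$. For $r>0$ and $b\in\R$ put
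\begin{align}\label{f}
f_r(b)=\max_{\xi\ge0}\Big\{\phi(\xi)-\frac{\xi^2}r+2b\xi\Big\}
=\begin{cases}1+rb^2,&b\ge1/r,\\[1mm] \dfrac r{1+r}(1+b)_+^2,&b\le1/r,\end{cases}
\end{align}
and
\begin{align}\label{F}
F(r)=\min_{\mu\ge1}\big\{(1-\alpha\rho)f_r(\mu)+\alpha\rho f_r(\omega\mu)+(1-\alpha)\rho f_r(-\omega\mu)\big\}.
\end{align}
The minimum is attained because $\gamma_*>0$. As a function of $r$, $f_r(b)$ is nondecreasing, strictly so for $b\ge0$, and $f_r(b)/r$ is nonincreasing. Also $F(0+)=0$ and $F(r)\ge\gamma_*^2r$. Hence $F$ is a continuous increasing bijection of $(0,\infty)$, and we write $r_t=F^{-1}(t)$.

\begin{theorem}\label{main}
Fix $t>0$ and $\theta_-\in(0,\theta_0]$, and let $\lambda=\lambda(\theta_-)$. Let $A\in\mathcal A(tk,\theta_-)$, and assume one of the following.
\begin{itemize}
\item[(a)] The order satisfies
\begin{align}\label{conda}
t>F\Big(\frac\lambda{\theta_-}-1\Big).
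\end{align}
\item[(b)] The matrix has the SRIP of order $tk$ with a fixed upper bound $\theta_+\ge1$, and with $\kappa=\theta_+/\theta_-$,
\begin{align}\label{condb}
t>d_*+\gamma_*^2\,\frac{(\kappa-1)(\lambda\kappa-1)}{\kappa(1+\sqrt\lambda)^2}.
\end{align}
\end{itemize}
Then there are $k_0,C_1,C_2$, depending only on the fixed parameters, such that the following holds for $k\ge k_0$. If $y=|Ax|+e$ with $\norm{e}_2\le\zeta\le\varepsilon$, then every feasible point $z$ of (\ref{min}) with $\norm{z}_{1,\w}\le\norm{x}_{1,\w}$, and in particular every solution, satisfies
\begin{align}\label{stable}
\dist(x,z)\le C_1(\zeta+\varepsilon)+C_2\frac{\sigma(x)}{\sqrt k}.
\end{align}
In case (a), $C_1$ can be any number larger than
\begin{align}\label{cstar}
C_*=\Big(\frac{r_t}{\theta_-(1+r_t)-\lambda}\Big)^{1/2},
\end{align}
with $k_0$ and $C_2$ depending also on this choice.
\end{theorem}

\noindent
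{\bf Remark 2}\,\, For $\omega=1$ and $r\ge1$ we have $F(r)=1+r$. Then (\ref{conda}) and (\ref{cstar}) become
\[
t>\frac{\lambda(\theta_-)}{\theta_-},\qquad C_*^2=\frac{t-1}{t\theta_--\lambda(\theta_-)}.
\]
For linear measurements it is known that a lower bound on sparse vectors and a bound on the columns suffice; see Oliveira \cite{ol} and Lecu\'e and Mendelson \cite{lm}. The result of \cite{lm}, applied to half of the rows, gives unweighted exact recovery for $t$ of about $4/\theta_-$. Section 3 shows that (\ref{conda}) is the exact requirement.

\medskip\noindent
{\bf Remark 3}\,\, For large $k$, part (b) strictly improves \cite[Theorem 1]{zy}. Suppose that (\ref{old}) holds, and let $\kappa=\theta_+/\theta_-$. By Remark 1 we may assume $\kappa\ge1/\theta_0$. Since $\max_\pm|1-\theta_\pm|\ge(\kappa-1)/(\kappa+1)$, condition (\ref{old}) implies
\begin{align}\label{oldk}
t\ge d+\gamma^2R_1,\qquad R_1=\frac{(\kappa-1)^2}{4\kappa}>1 .
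\end{align}
Rescale $A$ so that $\theta_+=1$. Then $A\in\mathcal A(tk,1/\kappa)$. The fraction in (\ref{condb}) increases strictly with $\lambda$ and equals $R_1$ at $\lambda=1$, so it is less than $R_1$. With $b=\min\{\alpha,1-\alpha\}\rho$ we also have
\[
d_*-d\le(1-\omega)b,\qquad
\gamma^2\ge\omega^2+(1-\omega^2)\min\{1,1+\rho-2\alpha\rho\}=\gamma_*^2+(1-\omega^2)b .
\]
Hence $d+\gamma^2R_1\ge d_*+\gamma_*^2R_1$, and (\ref{condb}) follows.

The table gives rounded thresholds for $t$ when $\omega=1$ and the columns have norm at most $1$.
\begin{center}
\begin{tabular}{cc|cc|cc}
$\theta_-$&$\lambda(\theta_-)$&(\ref{oldk}), $\theta_+=1$&(\ref{condb}), $\theta_+=1$&(\ref{oldk}), $\theta_+=10$&(\ref{conda}), any $\theta_+$\\ \hline
0.0713&0.50&4.02&2.92&35.6&7.0\\
0.0615&0.72&4.58&3.94&41.2&11.7\\
0.0391&0.88&6.90&6.50&64.4&22.5
\end{tabular}
\end{center}
The first row corresponds to $\theta_-=\theta_0$. It shows that for $\omega=1$ and large $k$, no matrix satisfies (\ref{old}) with $t\le4$, while Gaussian matrices with enough rows satisfy (\ref{condb}) with $t=3$. Part (a) also covers matrices for which $\theta_+$ grows linearly with the order, such as those with equicorrelated Gaussian columns. For large $k$, these satisfy (\ref{old}) at no order.

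\medskip\noindent
{\bf Remark 4}\,\, Let $0<\alpha\rho<1$ and $R=\lambda/\theta_--1$. The minimum of the expression in (\ref{F}) over both $\mu$ and $\omega$ is attained at $\mu=1$. Differentiating in $\omega$ shows that (\ref{conda}) is weakest for
\[
\omega=\min\Big\{(1-2\alpha)_+,\ \frac{1-\alpha}{1+\alpha R}\Big\}<1 .
\]
Thus a support estimate of any positive accuracy lowers the threshold. Condition (\ref{old}) shows a gain only for $\alpha>1/2$.

\medskip\noindent
{\bf Proof of Theorem 1.}
We combine Lemma \ref{balance} with Maurey's method of random sparsification, which is also used in \cite{ol,lm}. The two test vectors in part (b) are adapted from \cite{cz}. All $o(\cdot)$ terms refer to $k\to\infty$, and they and the $O(\cdot)$ terms are uniform in $A,x,z$.

\medskip\noindent
{\it Step 1: half of the rows.}
Write $\nu=\zeta+\varepsilon$ and $\sigma=\sigma(x)$. As in \cite{vx}, after replacing $z$ by $-z$ if necessary, there is a set $I$ of $\lceil m/2\rceil$ rows on which $\ip{a_i}{x}\ip{a_i}{z}\ge0$. Feasibility and $\norm{z}_{1,\w}\le\norm{x}_{1,\w}$ give, for $h=z-x$,
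\begin{align}\label{cone}
\norm{A_Ih}_2\le\nu,\qquad\norm{h_{T_0^c}}_{1,\w}\le\norm{h_{T_0}}_{1,\w}+2\sigma .
\end{align}
If $h$ is $tk$-sparse, then $\norm{h}_2\le\nu/\sqrt{\theta_-}$. This suffices, since $C_*\ge1/\sqrt{\theta_-}$ in case (a). From now on, $h$ has more than $tk$ nonzero entries.

\medskip\noindent
{\it Step 2: sparsification.}
Fix $t'<t$. Suppose that $\tau>0$ and $H\subseteq[N]$ satisfy
\begin{align}\label{budget}
|h_j|\le\tau\quad(j\notin H),\qquad |H|+\norm{h_{H^c}}_1/\tau\le t'k .
\end{align}
Let $u$ be supported on $H^c$ and have independent entries, with $u_j=\tau\operatorname{sign}(h_j)$ with probability $|h_j|/\tau$ and $u_j=0$ otherwise. Then $\E u=h_{H^c}$. Put
\[
P=\norm{h_H}_2^2,\qquad D^2=P+k\tau^2,\qquad U=\E\norm{u}_2^2=\tau\norm{h_{H^c}}_1,
\]
\[
V=\sum_j\operatorname{Var}u_j,\qquad
W=\E\norm{A(u-\E u)}_2^2=\sum_j\norm{A\be_j}_2^2\operatorname{Var}u_j .
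\]
We have $W\le V\le U\le tk\tau^2$.

Let $0<\delta<1-\lambda$, and apply Lemma \ref{balance} with $0<\eta<\psi(\lambda)-\psi(\lambda+\delta)$. For large $k$ it shows that fewer than $n$ columns satisfy $\norm{A_I\be_j}_2^2>(\lambda+\delta)\norm{A\be_j}_2^2$, where $n$ depends only on $\delta$ and $\theta_-$. Thus $\E\norm{A_I(u-\E u)}_2^2\le(\lambda+\delta)W+n\tau^2$. Since $\delta$ is arbitrary,
\begin{align}\label{var}
\E\norm{A_I(u-\E u)}_2^2\le\lambda W+o(D^2).
\end{align}

Let $v$ be a linear combination of $h_H$ and $u$ with fixed coefficients. It has at most $X=|H|+|\operatorname{supp}u|$ nonzero entries. By (\ref{budget}) and Chernoff's bound, $\Prob(X>tk)$ is exponentially small in $k$, and $\E X^4=O(k^4)$. Both $\norm{v}_2^2$ and $\norm{Av}_2^2$ are at most $\norm{v}_1^2=O(X^2D^2)$. By the Cauchy--Schwarz inequality, the event $X>tk$ contributes $o(D^2)$ to their expectations. Hence
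\begin{align}
\E\norm{A_Iv}_2^2&\ge\theta_-\E\norm{v}_2^2-o(D^2),\label{low}\\
\E\norm{Av}_2^2&\le\theta_+\E\norm{v}_2^2+o(D^2)\qquad\text{in case (b)}.\label{up}
\end{align}

\medskip\noindent
{\it Step 3: part (a).}
Put $R=\lambda/\theta_--1$, so that $0<R<r_t$. Choose $r\in(R,r_t)$ and $t'\in(F(r),t)$, and set $\Delta=t'-F(r)$. By continuity there is $\tau>0$ with $\sum_j\min\{1,|h_j|/\tau\}=t'k$. Then (\ref{budget}) holds for $H=\{j:|h_j|\ge\tau\}$.

The vector $v=h_H+u$ has mean $h$, and $\E\norm{v}_2^2=\norm{h}_2^2+V$. From (\ref{cone}), (\ref{var}) and (\ref{low}) we get $\theta_-(\norm{h}_2^2+V)\le\nu^2+\lambda V+o(D^2)$, that is,
\begin{align}\label{a1}
\norm{h}_2^2\le\nu^2/\theta_-+RV+o(D^2).
\end{align}
With $\xi_j=|h_j|/\tau$ we have
\[
V=\tau^2\sum_j\xi_j(1-\xi_j)_+=\tau^2\Big(\sum_j\phi(\xi_j)-t'k\Big).
\]
Let $\mu$ attain the minimum in (\ref{F}). Apply (\ref{f}) to $\xi_j$, with $b=\mu\w_j$ for $j\in T_0$ and $b=-\mu\w_j$ for $j\notin T_0$. Summing over $j$, and using $f_r(-\mu)=0$ and (\ref{cone}), gives
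\[
\sum_j\phi(\xi_j)\le\frac{\norm{h}_2^2}{r\tau^2}+kF(r)+\frac{4\mu\sigma}\tau .
\]
Consequently,
\[
V\le\frac{\norm{h}_2^2}r-\Delta k\tau^2+4\mu\sigma\tau
\le\frac{\norm{h}_2^2}r-\frac\Delta2k\tau^2+\frac{8\mu^2\sigma^2}{\Delta k}.
\]
Insert this in (\ref{a1}) and use $D^2\le\norm{h}_2^2+k\tau^2$. For large $k$ the negative term absorbs $o(k\tau^2)$, so
\[
\Big(1-\frac Rr-o(1)\Big)\norm{h}_2^2\le\frac{\nu^2}{\theta_-}+\frac{8R\mu^2}\Delta\,\frac{\sigma^2}k .
\]
Finally, $\theta_-(1-R/r)\to C_*^{-2}$ as $r\uparrow r_t$. This proves (\ref{stable}) for every $C_1>C_*$.

\medskip\noindent
{\it Step 4: part (b).}
Now let $R>0$ denote the fraction in (\ref{condb}). Choose $r>R$ and $t'<t$ with $\Delta=t'-d_*-\gamma_*^2r>0$.

Start with $H=T_0$ and decrease $\tau$ from infinity, moving indices into $H$ one at a time when $|h_j|=\tau/2$. The quantity $|H|+\norm{h_{H^c}}_1/\tau$ starts at $|T_0|\le k$, grows continuously or by jumps of $1/2$, and eventually exceeds $tk$. Stop at a finite $\tau$ for which it lies in $[t'k-1,t'k]$. Then (\ref{budget}) holds. With $\xi_j=|h_j|/\tau$,
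\begin{align*}
\frac U{\tau^2}+t'k-1&\le|H|+2\sum_{j\notin H}\xi_j\le k+\sum_{j\notin T_0}\min\{1,2\xi_j\}\\
&\le k+\sum_{j\notin T_0}(1-\w_j+2\w_j\xi_j)
\le d_*k+\frac{2\gamma_*\sqrt{kP}+4\sigma}\tau .
\end{align*}
The last step uses (\ref{cone}) and $\sum_{j\in T_0}\w_j^2\le\gamma_*^2k$. Since $2\gamma_*\tau\sqrt{kP}\le P/r+\gamma_*^2rk\tau^2$, we obtain
\begin{align}\label{b1}
U\le P/r-(\Delta k-1)\tau^2+4\sigma\tau .
\end{align}

Put $c=(1+\sqrt\lambda)/(\kappa-1)$ and
\[
v_-=\kappa c\,h_H+u,\qquad v_+=c\,h_H-\sqrt\lambda\,u .
\]
Then $\E v_--\E v_+=(1+\sqrt\lambda)h$, so $\norm{A_I\E v_-}_2\le\norm{A\E v_+}_2+2\nu$. The total variance of $Av_+$ is $\lambda W$, and by (\ref{var}) that of $A_Iv_-$ is at most $\lambda W+o(D^2)$. Therefore
\[
\big(\E\norm{A_Iv_-}_2^2\big)^{1/2}\le\big(\E\norm{Av_+}_2^2\big)^{1/2}+2\nu+o(D).
\]
By (\ref{low}) and (\ref{up}),
\[
\sqrt{\kappa^2c^2P+U}-\sqrt{\kappa c^2P+\kappa\lambda U}\le2\nu/\sqrt{\theta_-}+o(D).
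\]
Both square roots are $O(D)$, and the difference of their squares is $\kappa(\kappa-1)c^2(P-RU)$. Hence $P\le RU+O(\nu D)+o(D^2)$. Together with (\ref{b1}) this gives
\[
\Big(1-\frac Rr\Big)P+R\Delta k\tau^2\le O\big((\nu+\sigma/\sqrt k)D\big)+o(D^2).
\]
The left side is at least a fixed positive multiple of $D^2$, so $D=O(\nu+\sigma/\sqrt k)$ for large $k$. Since $\norm{h}_2^2\le P+U\le tD^2$, the bound (\ref{stable}) follows. \hfill$\square$

\section{Sharpness}

We now show that neither the condition (\ref{conda}) nor the constant (\ref{cstar}) can be improved. When $t=F(\lambda/\theta_--1)$, we set $C_*=\infty$.

\begin{theorem}\label{sharp}
Fix $t>0$ and $\theta_-\in(0,\theta_0)$, and let $\lambda=\lambda(\theta_-)$. If $t\ge F(\lambda/\theta_--1)$, fix also $C\in(0,C_*)$. Let $k$ be sufficiently large, let $N=k^2$, and let $T_0,\tilde T\subseteq[N]$ satisfy $|T_0|=k$, $|\tilde T|=\rho k$ and $|T_0\cap\tilde T|=\alpha\rho k$. Then there exist $A\in\mathcal A(tk,\theta_-)$ with $O(k\log k)$ rows, a signal $x$ with support $T_0$, and a vector $z$ with $\norm{z}_{1,\w}<\norm{x}_{1,\w}$, such that:
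\begin{itemize}
\item[(i)] if $t<F(\lambda/\theta_--1)$, then $|Az|=|Ax|$;
\item[(ii)] if $t\ge F(\lambda/\theta_--1)$, then $\dist(x,z)>C\norm{|Az|-|Ax|}_2$.
\end{itemize}
\end{theorem}

\noindent
{\bf Remark 5}\,\, In case (i), the program (\ref{min}) fails on an exactly sparse signal without noise. In case (ii), take $y=(|Ax|+|Az|)/2$ and $\zeta=\varepsilon=\norm{|Az|-|Ax|}_2/2$. Then $z$ is feasible, has a smaller objective value than $x$, and violates (\ref{stable}) with $C_1=C$. So for $\theta_-<\theta_0$, condition (\ref{conda}) is necessary and sufficient for the conclusion of Theorem \ref{main} to hold on $\mathcal A(tk,\theta_-)$, and $C_*$ is the infimum of the admissible constants $C_1$. Case (ii) concerns the feasible points covered by Theorem \ref{main}. We do not claim that $z$ is itself a minimizer.

\medskip\noindent
{\bf Proof of Theorem 2.}
Slightly more than half of the rows will be small on $x-z$, and the others will vanish on $x+z$. The two groups share the squared column norms nearly in the ratio $\lambda:(1-\lambda)$. We write $r=r_t$. Implied constants do not depend on $k$.

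\medskip\noindent
{\it Step 1: the vectors.}
Let $\xi(b)=f_r'(b)/2$ be the maximizer in (\ref{f}), and let $\mu$ attain the minimum in (\ref{F}). Define $h_j=\xi(\mu\w_j)$ on $T_0$ and $h_j=\xi(-\mu\omega)$ on $\tilde T\setminus T_0$, and put
\[
B=\sum_{j\in T_0}\w_jh_j-\sum_{j\in\tilde T\setminus T_0}\w_jh_j .
\]
The derivative in $\mu$ of the expression in (\ref{F}) is $2B/k$. Thus $B\ge0$ and $(\mu-1)B=0$, and
\[
\sum_{j\in T_0\cup\tilde T}\big(\phi(h_j)-h_j^2/r\big)=kF(r)-2\mu B=tk-2B .
\]
Give the remaining coordinates equal values with sum $B$. Since $B=O(k)$ and $N=k^2$, they add $2B+O(1)$ to this sum. At this point $\norm{h_{T_0^c}}_{1,\w}=\norm{h_{T_0}}_{1,\w}>0$. Now multiply $h_{T_0^c}$ by $1-1/k$, which changes the sum by $O(1)$. The resulting vector $h\ge0$ satisfies
\begin{align}\label{h}
\sum_j\phi(h_j)-tk=\frac{\norm{h}_2^2}r+O(1),\qquad\norm{h_{T_0^c}}_{1,\w}<\norm{h_{T_0}}_{1,\w}.
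\end{align}
Its entries are $O(1)$, those on $T_0$ are at least $r/(1+r)$, and $\norm{h}_1=O(k)$. In particular, $\norm{h}_2^2$ is of order $k$.

Choose $T'\subset T_0$ with $|T'|=\lfloor k/2\rfloor$, and set
\[
x=h_{T_0}+h_{T'},\qquad z=x-h=h_{T'}-h_{T_0^c},\qquad g=x+z .
\]
Then $x$ has support $T_0$, and $\norm{z}_{1,\w}<\norm{x}_{1,\w}$ by (\ref{h}). The vector $g$ equals $3h$ on $T'$, $h$ on $T_0\setminus T'$, and $-h$ elsewhere. Hence $\dist(x,z)=\norm{h}_2$, and the sine of the angle between $g$ and $h$ is bounded away from zero.

Let $\Pi$ be the orthogonal projection onto the span of $g$ and $h$, and put $\hat h=h/\norm{h}_2$. Let $h^\perp$ and $g^\perp$ be unit vectors in this span, orthogonal to $h$ and to $g$ respectively. The entries of $\hat h,h^\perp,g^\perp$ are $O(k^{-1/2})$, and there is a constant $c_0>0$ with
\begin{align}\label{angle}
\ip{v}{h^\perp}^2+\ip{v}{g^\perp}^2\ge c_0\norm{\Pi v}_2^2\qquad(v\in\R^N).
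\end{align}

\medskip\noindent
{\it Step 2: an inequality for sparse vectors.}
Let $\bar h_j=(1-h_j)_+$, and define the linear functional
\[
\Lambda(v)=\big\langle\bar h,\ v-\ip{v}{\hat h}\hat h\big\rangle\big/\norm{h}_2 .
\]
It vanishes at $h$, and its coefficients are $O(k^{-1/2})$ because $\ip{\bar h}{h}=O(k)$. The number $(v_j-h_j)^2-2\bar h_j(v_j-h_j)$ is always at least $-\bar h_j^2=\phi(h_j)-1$. When $v_j=0$ it is at least $\phi(h_j)$. Summing over $j$ and using homogeneity, we find that for every $tk$-sparse $v$ and every $b\in\R$,
\[
\norm{v-bh}_2^2-2b\ip{\bar h}{v-bh}\ge b^2\Big(\sum_j\phi(h_j)-tk\Big).
\]
Take $b=\ip{v}{\hat h}/\norm{h}_2$ and use (\ref{h}). For every $tk$-sparse unit vector $v$ this gives
\begin{align}\label{corr}
\ip{v}{\hat h}^2\le\frac r{1+r}+2|\Lambda(v)|+O(1/k).
\end{align}

\medskip\noindent
{\it Step 3: two covariance forms.}
For $\beta\in[1/2,1)$ and $u_1,u_2\ge0$, let
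\[
\Psi_\beta(u_1,u_2)=\min\big\{2\beta u_1L(p_1)+2(1-\beta)u_2L(p_2)\big\},
\]
where the minimum is over $p_1,p_2\in[0,1]$ with $\beta p_1+(1-\beta)p_2=1/2$. This function is continuous in all its variables, and it is nondecreasing and positively homogeneous in $(u_1,u_2)$. Moreover,
\[
\Psi_{1/2}(\chi,1-\chi)=\psi(\chi),\qquad
\lim_{u_2\to\infty}\Psi_\beta(u_1,u_2)=2\beta L\Big(\frac1{2\beta}\Big)u_1,
\]
and $\Psi_\beta(1,0)>0$ when $\beta>1/2$.

In case (i) set $\nu_0=0$. In case (ii) choose $\nu_0$ with $C_*^{-2}<\nu_0<\min\{C^{-2},1/2\}$, which is possible because $C_*^{-2}<\theta_-$. In both cases $\lambda+\nu_0r>\theta_-(1+r)$. Since $\lambda>1/2$, there are $\lambda_1\in(1/2,\lambda)$ and $\theta'$ with
\[
\theta_-<\theta'<\frac{\lambda_1+\nu_0r}{1+r}.
\]
As $\psi(\lambda_1)>\theta_-$, we can choose $\lambda_2$ slightly below $1-\lambda_1$, a small $\delta>0$, and $\beta$ slightly above $1/2$, so that
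\begin{align}\label{choice}
(1-\delta)\Psi_\beta(\lambda_1,\lambda_2)>\theta_-,\qquad
2\beta L\Big(\frac1{2\beta}\Big)\theta'>\theta_-,\qquad
2\beta\lambda_1+\lambda_2<1,
\end{align}
and also $2\beta\nu_0<C^{-2}$ in case (ii). For a large constant $M$, define
\begin{align*}
Q_1(v)&=\lambda_1\big(\norm{v}_2^2-\ip{v}{\hat h}^2\big)+\nu_0\ip{v}{\hat h}^2+M\big(\ip{v}{h^\perp}^2+\Lambda(v)^2\big),\\
Q_2(v)&=\lambda_2\norm{v-\Pi v}_2^2+M\ip{v}{g^\perp}^2 .
\end{align*}
These forms are positive semidefinite, with $Q_1(h)=\nu_0\norm{h}_2^2$ and $Q_2(g)=0$.

Let $v$ be a $tk$-sparse unit vector. If $\norm{\Pi v}_2^2\le\delta$, then $Q_1(v)\ge(1-\delta)\lambda_1$ and $Q_2(v)\ge(1-\delta)\lambda_2$. Suppose instead that $\norm{\Pi v}_2^2>\delta$. Then either $Q_1(v)\ge\sqrt M$, or $\ip{v}{h^\perp}^2+\Lambda(v)^2\le M^{-1/2}$. In the latter case (\ref{angle}) and (\ref{corr}) give, for large $M$ and $k$,
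\[
Q_2(v)\ge c_0\delta M-\sqrt M\ge\sqrt M,\qquad
Q_1(v)\ge\frac{\lambda_1+\nu_0r}{1+r}-2M^{-1/4}-O(1/k)\ge\theta' .
\]
In all cases,
\begin{align}\label{pop}
\Psi_\beta(Q_1(v),Q_2(v))\ge\theta'':=\min\big\{(1-\delta)\Psi_\beta(\lambda_1,\lambda_2),\ \Psi_\beta(\sqrt M,0),\ \Psi_\beta(\theta',\sqrt M)\big\}.
\end{align}
By (\ref{choice}) we can fix $M$, independently of $k$, so large that $\theta''>\theta_-$. The forms $Q_1,Q_2$ are then $O(1)$ on $tk$-sparse unit vectors. For every $j$,
\begin{align}\label{col}
2\beta Q_1(\be_j)+2(1-\beta)Q_2(\be_j)\le2\beta\lambda_1+\lambda_2+O(1/k),
\end{align}
and the right side is below $1$ by a fixed margin for large $k$.

\medskip\noindent
{\it Step 4: the matrix.}
Let $S$ be a set of $\lceil\beta m\rceil$ row indices. Take independent centered Gaussian rows, with $\E\ip{a_i}{v}^2=2Q_1(v)/m$ for $i\in S$ and $\E\ip{a_i}{v}^2=2Q_2(v)/m$ for $i\notin S$.

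Among $n$ independent copies of $G^2$, the sum of the $\lfloor pn\rfloor$ smallest, divided by $n$, converges almost surely to $L(p)$, uniformly in $p$. Hence, for a given $tk$-sparse unit vector $v$,
\[
\norm{Av}_2^2\to2\beta Q_1(v)+2(1-\beta)Q_2(v),\qquad
\min_{|I|\ge m/2}\norm{A_Iv}_2^2\to\Psi_\beta(Q_1(v),Q_2(v))
\]
in probability as $m\to\infty$, at a rate independent of $v$ and $k$.

We make this uniform by the covering argument of \cite{vx}. Both $\norm{Av}_2$ and $\min_I\norm{A_Iv}_2$ are $O(m^{-1/2})$-Lipschitz functions of $m$ independent standard normal variables. Fix $\eta\in(0,1/2)$. By Gaussian concentration, for large $m$ each of them is within $\eta$ of its limit with probability at least $1-2\exp(-c(\eta)m)$, where $c(\eta)>0$. Take an $\eta$-net of the unit sphere on each support of size $\lfloor tk\rfloor$, and add the vectors $\be_j$. There are $\exp(O(k\log k))$ points in total. So if $m$ is a sufficiently large constant multiple of $k\log k$, the estimates hold at all of them with probability tending to $1$.

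On this event the restriction of $A$ to each such support has operator norm $O(1)$, with a constant independent of $\eta$. By (\ref{pop}), every $tk$-sparse unit vector therefore satisfies
\[
\min_{|I|\ge m/2}\norm{A_Iv}_2\ge\sqrt{\theta''}-O(\eta).
\]
For small $\eta$, this bound and (\ref{col}) show that $A\in\mathcal A(tk,\theta_-)$.

Since $Q_2(g)=0$, we have $A_{S^c}z=-A_{S^c}x$ almost surely. Thus $\norm{|Az|-|Ax|}_2\le\norm{A_Sh}_2$. In case (i), $Q_1(h)=0$ and the right side vanishes almost surely. In case (ii), $\norm{A_Sh}_2^2/\norm{h}_2^2$ converges in probability to $2\beta\nu_0<C^{-2}$, while $\dist(x,z)=\norm{h}_2$. So some realization of $A$ has all the required properties. \hfill$\square$

\section{Conclusion}

For matrices with the strong lower RIP and columns of norm at most one, we determined the exact order above which weighted $\ell_1$ minimization stably recovers real signals from phaseless measurements, together with the optimal noise constant. The main tool is a bound on the share of the squared column norms that half of the rows can carry. The same bound strictly weakens the two-sided SRIP condition of Zhou and Yu.

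The results require $k$ to be large in terms of the fixed parameters, and we have not optimized $k_0$ or $C_2$. Sharpness is proved for (\ref{conda}) and is not claimed for the two-sided condition (\ref{condb}). It would be interesting to find the smallest order at which a two-sided condition can be both satisfiable and sufficient, and an analogue of $\lambda$ for complex signals.

\begin{thebibliography}{99}

\bibitem{cz}
Cai, T. T. and Zhang, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. \textit{IEEE Transactions on Information Theory} \textbf{60}(1) 122--132.

\bibitem{cl}
Chen, W. and Li, Y. (2016). Recovery of signals under the high order RIP condition via prior support information. \textit{arXiv:1603.03464}.

\bibitem{fmsy}
Friedlander, M. P., Mansour, H., Saab, R. and Yilmaz, O. (2012). Recovering compressively sampled signals using partial support information. \textit{IEEE Transactions on Information Theory} \textbf{58}(2) 1122--1134.

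\bibitem{gwx}
Gao, B., Wang, Y. and Xu, Z. (2016). Stable signal recovery from phaseless measurements. \textit{Journal of Fourier Analysis and Applications} \textbf{22}(4) 787--808.

\bibitem{gcn}
Ge, H., Chen, W. and Ng, M. K. (2024). Uniform RIP bounds for recovery of signals with partial support information by weighted $\ell_p$-minimization. \textit{CSIAM Transactions on Applied Mathematics} \textbf{5}(1) 18--57.

\bibitem{huo}
Huo, H. (2021). Stable recovery of weighted sparse signals from phaseless measurements via weighted $l_1$ minimization. \textit{arXiv:2107.04788}.

\bibitem{lm}
Lecu\'e, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. \textit{Journal of the European Mathematical Society} \textbf{19}(3) 881--904.

\bibitem{ol}
Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \textit{Probability Theory and Related Fields} \textbf{166} 1175--1194. Extended version: \textit{arXiv:1312.2903}.

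\bibitem{vx}
Voroninski, V. and Xu, Z. (2016). A strong restricted isometry property, with an application to phaseless compressed sensing. \textit{Applied and Computational Harmonic Analysis} \textbf{40}(2) 386--395.

\bibitem{xx}
Xia, Y. and Xu, Z. (2025). Instance optimality in phase retrieval. \textit{arXiv:2510.22578}.

\bibitem{xxx}
Xia, Y., Xu, Z. and Xu, Z. (2024). Stability in phase retrieval: characterizing condition numbers and the optimal vector set. \textit{arXiv:2404.07515}.

\bibitem{zmh}
Zhang, Y., Ma, L. and Huang, Z.-H. (2020). On phaseless compressed sensing with partially known support. \textit{Journal of Industrial and Management Optimization} \textbf{16}(3) 1519--1526.

\bibitem{zy}
Zhou, Z. and Yu, J. (2020). Phaseless compressive sensing using partial support information. \textit{Optimization Letters} \textbf{14} 1961--1973. \textit{arXiv:1705.04048}.

\end{thebibliography}
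\end{document}
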